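# Polynomial-Time Rates and a Computational Barrier for Learning the Link of a Random Geometric Graph

Claude

*Autonomous unpublished manuscript*

**Abstract.** A random geometric graph joins $n$ hidden uniform points of the sphere in $\mathbb R^d$, with probabilities given by an unknown link function of their inner products. For every $d\ge3$, we estimate the link in polynomial time with squared $L^2$ risk $n^{-2s/(2s+d-1)}$, up to logarithms. The guarantee is uniform over a Sobolev ball of smoothness $s\ge1$ and requires neither monotonicity nor an eigengap. For $s\ge(d-1)/2$, no estimator of degree $n^{o(1)}$ in the adjacency matrix improves the exponent. Exhaustive search does improve it when $d\ge4$, and reaches $n^{-s/(s+1)}$ when $s\ge d-1$.

## 1 Introduction

Latent space models explain a network by assigning each vertex a hidden position and connecting pairs according to their distance. The link function, also called the envelope, converts distances into edge probabilities. It specifies the generative model and is a function of only one variable.

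Learning it is nevertheless difficult, because its argument is never observed. On the sphere, De Castro, Lacour and Pham Ngoc (2020) estimate the *unordered spectrum* of the associated integral operator at rate $(n/\log n)^{-2s/(2s+d-1)}$. Different links can share a spectrum, and their guarantee for the link itself covers polynomials with distinct nonzero eigenvalues.

This leaves two questions. Can a general smooth link be learned in polynomial time? Duchemin and De Castro (2022a, remarks after Theorem 3) raise the possibility that the problem is NP-hard, and give an efficient algorithm in the polynomial case just mentioned. Second, must the latent dimension enter the rate? Their survey lists this as open (2022b, Section 4.5).

Our results are as follows.

- **An efficient estimator for every smooth link.** For $s\ge1$, the link itself can be learned in polynomial time at the rate previously known for its spectrum (Theorem 3.1).
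- **A matching low-degree bound.** For $s\ge(d-1)/2$, low-degree polynomials cannot improve this exponent (Theorem 4.3). As usual, such a bound is evidence of hardness for general efficient algorithms, and does not prove it.
- **A statistical–computational gap.** In the same range, an unrestricted estimator is polynomially faster when $d\ge4$. Its exponent is independent of $d$ once $s\ge d-1$ (Theorem 3.2).

### 1.1 Related works

**Inference in geometric graphs.** Araya Valdivia and De Castro (2019) and Eldan, Mikulincer and Pieters (2022) recover latent inner products when the eigenvalue of the linear harmonics is isolated. Huang, Jiradilok and Mossel (2024) reconstruct manifolds under a monotone link. Mao, Wu and Xu (2026) and Huang and Li (2026) study detection thresholds in growing dimension. We allow oscillating links, coincident eigenvalues and vanishing linear components.

**Graphon estimation.** Singular value thresholding (Chatterjee, 2015; Xu, 2018) and least squares (Gao, Lu and Zhou, 2015) estimate the matrix of edge probabilities, and we use both. Neither says which inner product belongs to an entry. We also use the neighborhood distance (Lovász, 2012; Zhang, Levina and Zhu, 2017).

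**Spectral embedding.** Our embedding is a bipartite version of Laplacian eigenmaps (Belkin and Niyogi, 2003). Its analysis combines the sampling operators of Koltchinskii and Giné (2000) with effective-resistance bounds in the manner of Spielman and Srivastava (2011).

**Low-degree polynomials.** Kunisky, Wein and Bandeira (2022) survey the framework. Luo and Gao (2024) apply it to the probability matrix of a Hölder graphon. Hardness of that task does not imply hardness of learning a link. We use the recursion of Rush, Skerman, Wein and Yang (2023), which builds on Schramm and Wein (2022), in the dual form of Sohn and Wein (2025). Cancelling moments by an antipodal argument is classical (Hobby and Rice, 1965).

**Notation.** Put $D=d-1$ and $L=\log n$, and take $n$ large. Constants in $\lesssim$ and $\asymp$ depend only on the fixed parameters $d,s,Q$. The symbol $\tilde O$ also hides powers of $L$. For an angle $\theta$, let $\bar\theta=\min(\theta,\pi-\theta)$. A function of two points is *invariant* if it depends only on their angle.

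## 2 Problem formulation

**Model and learning task.** Let $\sigma$ be the uniform probability measure on $\mathbb S^{d-1}$, and let $X_1,\dots,X_n$ be independent with law $\sigma$. Given these points, the edges are independent with
$$A_{ij}\sim\mathrm{Bernoulli}\big(p(\langle X_i,X_j\rangle)\big),\qquad i<j.$$
Only $A$ is observed. We write $p(x,y)=p(\langle x,y\rangle)$ and measure error in the norm $\|q\|^2=\int q(x,y)^2\,d\sigma(y)$. We assume $d\ge3$, because on the circle the link is not identifiable: doubling all angles preserves the uniform law.

**Spectrum of the link.** Let $\mathcal H_\ell$ be the spherical harmonics of degree $\ell$, with dimension $d_\ell$. Then $d_1=d<d_\ell$ for $\ell\ge2$, and $\sum_{\ell\le R}d_\ell\asymp R^D$. Let $P_\ell$ be the Gegenbauer polynomial normalized by $P_\ell(1)=1$. An orthonormal basis of $\mathcal H_\ell$, divided by $\sqrt{d_\ell}$, gives a map $\Phi_\ell$ with
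$$\langle\Phi_\ell(x),\Phi_\ell(y)\rangle=P_\ell(\langle x,y\rangle).$$
If $p=\sum_\ell d_\ell\lambda_\ell P_\ell$, its integral operator has eigenvalue $\lambda_\ell$ on $\mathcal H_\ell$. Put $e_\ell=d_\ell\lambda_\ell^2$.

### 2.1 Function classes and estimators

**Definition 2.1 (Sobolev class).** $\mathcal P_s(Q)$ consists of the links $p:[-1,1]\to[0,1]$ with $\sum_{\ell\ge1}\ell^{2s}e_\ell\le Q^2$.

Truncating such a link at degree $R$ incurs error at most $QR^{-s}$. The parameters $d,s,Q$ are known.

**Definition 2.2 (Low-degree estimator).** An estimator has degree at most $k$ if $\hat p=\sum_{|F|\le k}c_F\prod_{e\in F}A_e$. Here $F$ ranges over edge sets and the $c_F$ are fixed square-integrable functions.

**Definition 2.3 (Signal size and neighborhood distance).** Let $a^2=\sum_{\ell\ge1}e_\ell$. For $x,x'$ at angle $\theta$, let
$$r(\theta)^2=\|p(x,\cdot)-p(x',\cdot)\|_{L^2(\sigma)}^2=2\sum_{\ell\ge1}e_\ell\,(1-P_\ell(\cos\theta)).$$
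Thus $r\le2a$, and $r^2$ has mean $2a^2$ over independent uniform pairs.

## 3 Upper bound

**Theorem 3.1 (Polynomial-time rate).** For $d\ge3$ and $s\ge1$, there is a polynomial-time estimator with
$$\sup_{p\in\mathcal P_s(Q)}\mathbb E\|\hat p-p\|^2=\tilde O\big(n^{-2s/(2s+D)}\big).$$

**Theorem 3.2 (Unrestricted rate).** For $d\ge3$ and $s\ge1$, put
$$\gamma_*=\max\{2s+2,\ D+2,\ (5s+D)/3\}.$$
Some estimator has risk $\tilde O(n^{-2s/\gamma_*})$ uniformly over $\mathcal P_s(Q)$.

**Remark 3.3.** If $d\ge4$ and $s\ge D/2$, then $\gamma_*<2s+D$. If $s\ge D$, then $\gamma_*=2s+2$.

The proofs must overcome three obstacles.

1. *Unlabelled eigenspaces.* The spectrum of $p$ does not reveal the harmonic degrees. We pass to the kernel $e^{-r^2/t^2}$. For a suitable $t$, its leading nonconstant eigenspace is $\mathcal H_1$ or $\mathcal H_2$, whatever the link.
2. *Biased distances.* Our efficient estimate of $r^2$ has too much bias for a direct perturbation argument. However, the bias is invariant, so it preserves the harmonic eigenspaces. Only the much smaller fluctuations move them.
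3. *Antipodal ambiguity.* The space $\mathcal H_2$ determines each position only up to sign. Equilateral triangles recover the link without resolving these signs.

Split the vertices into $O(L^2)$ groups of even size $m\asymp n/L^2$. Both estimators use the following subroutines.

**Definition 3.4 (Subroutines of accuracy $\varepsilon_0$).**

**(S1)** A *distance subroutine* takes two vertices and $2m$ auxiliary vertices, and reads only edges among them that have an auxiliary endpoint. There is a deterministic, invariant, $O(1)$-Lipschitz function $\Delta$ with $|\Delta-r^2|=\tilde O(\varepsilon_0^2)$. For every fixed pair of positions $x,x'$, with probability at least $0.9$, the output satisfies
$$|\hat\Delta-\Delta(x,x')|=\tilde O\big((a+\varepsilon_0)n^{-1/2}+a^2\varepsilon_0\big).\tag{3.1}$$

**(S2)** A *denoiser* reads the graph on two groups. It estimates the probabilities $\Theta_{ij}=p(X_i,X_j)$ between them with $m^{-2}\,\mathbb E\|\hat\Theta-\Theta\|_F^2=\tilde O(\varepsilon_0^2)$.

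**Lemma 3.5.** Let $s\ge1$. Polynomial-time subroutines exist for $\varepsilon_0=n^{-s/(2s+D)}$. Without a time restriction, subroutines exist for every $\varepsilon_0\ge n^{-1/2}$.

**Proposition 3.6 (From distances to the link).** Let $s\ge1$, $\gamma\ge\gamma_*$ and $\varepsilon_0=n^{-s/\gamma}$. Given subroutines of accuracy $\varepsilon_0$, polynomially many calls and polynomial additional time give an estimator with risk $\tilde O(\varepsilon_0^2)$ on $\mathcal P_s(Q)$.

The two theorems follow by taking $\gamma=2s+D$ and $\gamma=\gamma_*$. The proofs are in Appendix A.

## 4 Lower bound

We compare the links $p_\pm=(1\pm g)/2$, where $g$ is supported on a small cap. Weakening $g$ until its eigenvalues fall below the noise level is not enough, because counts of small subgraphs can still reveal its sign. We therefore choose $g$ so that the two models have exactly the same expected counts.

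For an edge set $F$, write $t(F)=\mathbb E\prod_{ij\in F}g(X_i,X_j)$, and let $\operatorname{rk}F$ be the number of edges in a spanning forest. Fix $\zeta\in(0,1)$, on which constants may now depend, and put
$$\omega=\max\Big\{\frac{2s}{2s+D},\frac12\Big\},\qquad J=\lceil3/\zeta\rceil.$$

**Lemma 4.1 (Construction).** There are a function $g$ and numbers $\beta,\nu\in(0,1)$ such that:

- **(D1)** $p_\pm\in\mathcal P_s(Q)$ and $\|g\|^2\asymp n^{-\omega-2\zeta}$.
- **(D2)** $t(F)=0$ whenever $|F|$ is odd and at most $J$.
- **(D3)** $|g|\le\beta\le n^{-\zeta}$, $\ n\beta^2\nu^2\lesssim n^{-2\zeta}$, and $|t(F)|\le\beta^{|F|}\nu^{\operatorname{rk}F}$ for all $F$.

**Lemma 4.2 (No polynomial separates the pair).** Uniformly over real polynomials $f(A)$ of degree at most $n^{\zeta/4}$,
$$|\mathbb E_+f-\mathbb E_-f|\le o(1)\sqrt{\operatorname{Var}_-f}.$$

Both lemmas are proved in Appendix B.

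**Theorem 4.3 (Low-degree lower bound).** Let $d\ge3$ and $s,Q>0$. Every estimator of degree at most $n^{\zeta/4}$ satisfies
$$\sup_{p\in\mathcal P_s(Q)}\mathbb E\|\hat p-p\|^2\gtrsim n^{-\omega-2\zeta}.$$
For $s\ge D/2$, the exponent $\omega$ equals that of Theorem 3.1.

*Proof.* Set $f=\langle2\hat p-1,g\rangle/\|g\|^2$. If the risks at $p_+$ and $p_-$ were both at most $\|g\|^2/16$, then $\mathbb E_\pm(f\mp1)^2\le1/4$. The means would differ by at least $1$, with $\operatorname{Var}_-f\le1/4$. This contradicts Lemma 4.2. ∎

## 5 Conclusions

Every link of Sobolev smoothness at least one can be learned in polynomial time, with no spectral assumption. For $s\ge(d-1)/2$, our exponent meets the low-degree barrier, and for $d\ge4$ exhaustive search passes that barrier.

For $1\le s<(d-1)/2$, our computational upper and lower bounds do not match. We also make no claim that Theorem 3.2 is statistically optimal. Rougher links and sparse graphs are natural next cases.

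## A Appendix: upper bound proofs

### A.1 Auxiliary lemmas

We use the following consequence of the matrix Chernoff inequality (Tropp, 2012, Theorem 1.1).

**(MC)** Let $q_1,\dots,q_m$ be i.i.d. nonnegative quadratic forms in dimension $n^{O(1)}$. Suppose $q_i\le\Lambda\,\mathbb Eq_i$, with $\Lambda L/m$ sufficiently small. With probability at least $1-n^{-10}$, their average lies between $(1\pm C\sqrt{\Lambda L/m})\,\mathbb Eq_1$.

**Lemma A.1.** Put $c_\ell=\ell(\ell+d-2)/(2D)$.

1. Every invariant pseudometric $\rho$ satisfies $\rho(\theta')\le(2+\theta'/\bar\theta)\rho(\theta)$.
2. $P_\ell(\cos\theta)\ge-1/2$ for $\theta\le\pi/2$.
3. As $\theta\to0$, we have $1-|P_\ell(\cos\theta)|\ge(c_{\min(\ell,3)}-o(1))\theta^2$ uniformly in $\ell\ge1$. For fixed $\ell$, we have $1-P_\ell(\cos\theta)\sim c_\ell\theta^2$.
4. For $s\ge1$, we have $\sum_\ell\ell^2e_\ell\lesssim a^{2-2/s}$ and $a\bar\theta\lesssim r(\theta)\lesssim a^{1-1/s}\theta$.

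*Proof.* Since $d\ge3$, two steps of length $\theta$ can join any pair at angle at most $2\bar\theta$. Chaining proves 1. For 2, take an equilateral triangle of side $\theta$ and expand $|\sum_{i=1}^3\Phi_\ell(x_i)|^2\ge0$.

The function $P_\ell(\cos\theta)$ is a trigonometric polynomial of degree $\ell$, bounded by one, with second derivative $-2c_\ell$ at zero. Bernstein's inequality gives
$$1-P_\ell(\cos\theta)\le\ell^2\theta^2/2,\qquad|1-P_\ell(\cos\theta)-c_\ell\theta^2|\le\ell^3\theta^3/6.$$
Hence $1-P_\ell\gtrsim\ell^2\theta^2$ for $\ell\theta\le1/d$. Applying 1 to $\sqrt{1-P_\ell}$ extends this to $1-P_\ell\gtrsim\min(1,\ell^2\theta^2)$ on $[0,\pi/2]$. Together with 2, this proves 3 for $\ell$ above a constant. The Taylor bound covers the remaining $\ell$.

In 4, the first bound is Hölder's inequality, and the upper bound on $r$ then follows from the display. The lower bound follows from 1 and $\max r\ge a$. ∎

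We next describe the embedding. Take two groups with positions $U_i$ and $U'_j$, and positive weights $w_{ij}$ between them. Equip $\mathbb R^m$ with the norm $|v|_m^2=m^{-1}\sum_iv_i^2$, and define the quadratic form
$$\mathcal L(v)=\frac1{m^2}\sum_j\min_{c\in\mathbb R}\sum_iw_{ij}(v_i-c)^2.$$
Let $\nu_1\le\nu_2\le\cdots$ be its eigenvalues on $\mathbf 1^\perp$.

For $\ell\in\{1,2\}$, let $\mathbf v_i\in\mathbb R^{d_\ell}$ collect the $i$th entries of the first $d_\ell$ orthonormal eigenvectors. For another vertex $z$ with weights $w_{iz}$, let $\psi_\ell(z)$ be the unit vector along $\sum_iw_{iz}\mathbf v_i$. Rescaling all weights changes neither $\psi_\ell$ nor the eigenvalue ratios.

**Lemma A.2 (Embedding).** Let $0<\kappa\le\Lambda$ be an invariant kernel with $\int\kappa(x,\cdot)\,d\sigma=1$, whose logarithm is $O(n)$-Lipschitz. Let $\kappa_\ell$ be its eigenvalues, and put $\Gamma_\ell=(1-\kappa_\ell^2)^{-1}$ and $\Gamma=\max_{\ell\ge1}\Gamma_\ell$. Assume
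$$2\le\Gamma\le\frac m{\Lambda L},\qquad\sqrt{\Lambda L/m}\le\eta=o(1).$$
With probability $1-O(n^{-10})$ over the positions, the following hold for all weights within a factor $1\pm\eta$ of the corresponding values of $\kappa$.

1. The numbers $1/\nu_k$ agree within $O(\eta\Gamma)$ with the $\Gamma_\ell$, $\ell\ge1$, listed decreasingly with multiplicities $d_\ell$.
2. Suppose $\ell\in\{1,2\}$ and $\Gamma_\ell\ge1.3\,\Gamma_{\ell'}$ for every other $\ell'\ge1$. There are an orthogonal matrix $O$ and a function $\mathrm{err}$, determined by the two groups and the weights between them, with $\|\mathrm{err}\|_{L^2(\sigma)}\lesssim\eta$. Every vertex $z$ at position $x$ satisfies $|\psi_\ell(z)-O\Phi_\ell(x)|\le\mathrm{err}(x)$.

*Proof.* Let $K$ be the integral operator of $\kappa$, let $Sf=(f(U_i))_i$, and put $\mathcal E(f)=\langle f,(I-K^2)f\rangle$. Write $\operatorname{Var}_u$ for variance under $\kappa(u,\cdot)\sigma$, so that $\int\operatorname{Var}_uf\,d\sigma(u)=\mathcal E(f)$.

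**Step 1: A resistance bound.** Cauchy–Schwarz in the harmonic basis gives
$$(Kf(u)-K^2f(y))^2\le\mathcal E(f)\varrho(u,y),\qquad\varrho=\sum_{\ell\ge1}d_\ell\kappa_\ell^2\Gamma_\ell(1-2\kappa_\ell P_\ell+\kappa_\ell^2).\tag{A.1}$$
Since $\sum_\ell d_\ell\kappa_\ell^2=\|\kappa\|^2\le\Lambda$, we have $\varrho\le4\Gamma\Lambda$ and $\int\kappa(u,y)\varrho(u,y)\,d\sigma(u)\le\Lambda$.

Applying (A.1) to $Kf$ gives $\operatorname{Var}_u(K^2f)\le\Lambda\mathcal E(f)$. Also $\operatorname{Var}_u(f-K^2f)\le\Lambda\|f-K^2f\|^2\le\Lambda\mathcal E(f)$. Therefore $\operatorname{Var}_uf\le4\Lambda\mathcal E(f)$.

**Step 2: Sampling the first group.** Apply (MC) to the forms $\operatorname{Var}_{U_i}f$ and $(Kf(U_i))^2+\|f\|^2$. Uniformly in $f$,
$$\frac1m\sum_i\operatorname{Var}_{U_i}f=(1\pm C\eta)\mathcal E(f),\qquad\|KS^*SK-K^2\|_{\rm op}\lesssim\eta.\tag{A.2}$$

To justify the use of finite dimension, partition the sphere into $n^{O(1)}$ cells on which every $\kappa(u,\cdot)$ varies by a factor at most $1+1/n$. Replacing it by its cell averages changes the two forms by factors $1\pm O(\Lambda/n)$. They then become quadratic forms in the cell means and cell standard deviations of $f$.

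**Step 3: Sampling the second group.** Define
$$q_y(v)=\min_c\frac1m\sum_i\kappa(U_i,y)(v_i-c)^2,\qquad\mathcal L_0(v)=\inf_f\big\{|v-SKf|_m^2+\mathcal E(f)\big\}.$$
Writing the minimizing $c$ as $f(y)$ and using (A.2), we get
$$\int q_y(v)\,d\sigma(y)=\inf_f\Big\{|v-SKf|_m^2+\frac1m\sum_i\operatorname{Var}_{U_i}f\Big\}=(1\pm C\eta)\mathcal L_0(v).$$
For any $f$, choosing $c=K^2f(y)$ and using (A.1) gives
$$q_y(v)\le2\Lambda|v-SKf|_m^2+\frac{2\mathcal E(f)}m\sum_i\kappa(U_i,y)\varrho(U_i,y).$$

The last summands have mean at most $\Lambda$ and size at most $4\Gamma\Lambda^2\le4\Lambda m/L$. They are $n^{O(1)}$-Lipschitz in $y$. Bernstein's inequality and a net bound their average by $C\Lambda$ for all $y$. Hence $q_y\lesssim\Lambda\mathcal L_0$.

Now apply (MC) to the forms $q_{U'_j}$. Since $\mathcal L$ is monotone and homogeneous in the weights, we obtain $\mathcal L=(1\pm C\eta)\mathcal L_0$.

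**Step 4: Eigenvectors.** Let $T=SK(I-K^2)^{-1/2}$ on mean-zero functions, and let $P_\perp$ project onto $\mathbf 1^\perp$. Solving the minimization that defines $\mathcal L_0$ gives $\mathcal L_0^{-1}=I+P_\perp TT^*P_\perp$ on $\mathbf 1^\perp$.

By (A.2), $T^*T$ is within $C\eta\Gamma$ of the operator with eigenvalue $\Gamma_\ell-1$ on $\mathcal H_\ell$. Also $\|T^*\mathbf 1\|\lesssim\eta\sqrt\Gamma$. Thus $\mathcal L^{-1}-I$, extended by zero on constants, is within $C\eta\Gamma$ of $TT^*$. Weyl's inequality proves 1.

Under the hypothesis of 2, we have $\kappa_\ell^2\ge1/2$, so $S$ is an isometry on $\mathcal H_\ell$ up to $O(\eta)$. For unit $\phi\in\mathcal H_\ell$, the identity $T\phi=\pm\sqrt{\Gamma-1}\,S\phi$ gives
$$|TT^*S\phi-(\Gamma-1)S\phi|_m\lesssim\eta\Gamma.$$
By the Davis–Kahan theorem, $\mathbf v_i=\sqrt{d_\ell}\,O\Phi_\ell(U_i)+\xi_i$ with $m^{-1}\sum_i|\xi_i|^2\lesssim\eta^2$. Consequently,
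$$\Big|\frac1m\sum_iw_{iz}\mathbf v_i-\sqrt{d_\ell}\,O\,KS^*S\Phi_\ell(x)\Big|\lesssim\frac1m\sum_i\kappa(U_i,x)(|\xi_i|+\eta).$$
By (A.2), the right side and $KS^*S\Phi_\ell-\kappa_\ell\Phi_\ell$ both have $L^2$ norm $O(\eta)$. Normalizing, and absorbing the sign of $\kappa_\ell$ into $O$, proves 2. ∎

### A.2 Proof of Lemma 3.5

In Steps 1–4, let $\varepsilon_0=n^{-s/(2s+D)}$, $R_0=\lceil n^{1/(2s+D)}\rceil$ and $N=\sum_{\ell\le R_0}d_\ell\asymp n\varepsilon_0^2$.

**Step 1: A spectral filter.** Split the auxiliary vertices into groups $B,B'$, and let $M=A_{B'B}/m$. With $C_1$ a large constant, put
$$\tau^2=C_1L/m,\qquad k=\lceil\log_2n\rceil,\qquad\varphi(u)=\frac{u^k}{u^k+(6\tau^2)^k},\qquad\Pi=\varphi(M^\top M).$$
For vertices $z,z'$ at $x,x'$, let $\hat v=m^{-1/2}(A_{zb}-A_{z'b})_{b\in B}$. Write $\hat v=\hat v_1+\hat v_2$ for its parts on two fixed halves of $B$. The subroutine returns
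$$\hat\Delta=4\hat v_1^\top\Pi\hat v_2.$$
Vector norms in this proof are Euclidean.

Let $\vartheta(y)=m^{-1/2}(p(y,X_b))_{b\in B}$ and $\Sigma=\int\vartheta\vartheta^\top d\sigma$. Given the positions in $B$, the matrix $M^\top M$ averages $m$ independent rank-one matrices of norm at most one. Their mean lies between $\Sigma$ and $\Sigma+I/m$. Adding $\tau^2I$ and applying (MC) gives
$$\tfrac12(\Sigma+\tau^2)\preceq M^\top M+\tau^2\preceq2(\Sigma+\tau^2).\tag{A.3}$$

For each fixed $y$, with probability at least $1-n^{-10}$, we also have
$$\vartheta(y)^\top(\Sigma+\tau^2)^{-1}\vartheta(y)\lesssim N.\tag{A.4}$$
To see this, write $\Sigma=WW^*$, where $Wf=\int\vartheta f\,d\sigma$. The part of $\vartheta(y)$ from degrees at most $R_0$ is $Wf_y$, where $f_y$ is the reproducing kernel of those degrees. Its contribution is at most $\|f_y\|^2=N$. The remainder of $p$ has squared norm $O(\varepsilon_0^2)$ and is bounded by $1+\sqrt N$. By Bernstein's inequality, its empirical squared norm is $O(NL/m)=O(N\tau^2)$. This proves (A.4).

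Integrating the same decomposition over $y$ gives $\operatorname{tr}\Sigma(\Sigma+\tau^2)^{-1}\lesssim N$. By (A.3), only $O(N)$ eigenvalues of $M^\top M$ exceed $3\tau^2$. The others contribute at most $m2^{-k}\le1$ to the trace of $\Pi$. Hence $\operatorname{tr}\Pi\lesssim N$.

**Step 2: The mean.** Put $v=\vartheta(x)-\vartheta(x')$ and $\Delta=\mathbb E\hat\Delta=4\,\mathbb Ev_1^\top\Pi v_2$. Rotating the auxiliary positions shows that $\Delta$ is invariant. It is $O(1)$-Lipschitz by Lemma A.1(4), since $0\preceq\Pi\preceq I$ and $|v|\le1$.

Exchangeability within $B$ gives
$$\Delta=\frac m{m-1}\,\mathbb E\Big[|v|^2-v^\top(I-\Pi)v-\sum_b\Pi_{bb}v_b^2\Big].$$
The first term has mean $r^2$. Since $1-\varphi(u)\lesssim\tau^2/(u+\tau^2)$, the second has mean $O(N\tau^2)$ by (A.3)–(A.4). The third is at most $\operatorname{tr}\Pi/m$. Therefore $|\Delta-r^2|=\tilde O(\varepsilon_0^2)$.

**Step 3: The variance.** Given the positions and $M$, the entries of $\hat v-v$ are independent and centered, with variance at most $1/m$. They contribute $O(r^2/m+N/m^2)$ to the variance of $\hat\Delta$. It remains to bound the variance of $4v_1^\top\Pi v_2$.

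Let $H$ be the symmetric matrix on $B\cup B'$ with off-diagonal blocks $M^\top,M$ and zero diagonal blocks. Partial fractions give
$$I-\varphi(H^2)=-\frac1{2k}\sum_\lambda\lambda(H-\lambda)^{-1},$$
where the sum is over the $2k$ roots of $\lambda^{2k}=-(6\tau^2)^k$. Each root has $|\operatorname{Im}\lambda|\ge|\lambda|/k$. By polarization and $v_1\perp v_2$, it suffices to bound the variance of
$$Z=\lambda u^\top Gu,\qquad G=(H-\lambda)^{-1},\quad u=v_1\pm v_2.$$

Delete a vertex $i\in B\cup B'$, and mark the resulting objects by primes. Let $h$ be the $i$th column of $H$ without its diagonal entry. The Schur complement formula gives
$$Z-Z'=\lambda G_{ii}(u_i-h^\top G'u')^2,\qquad|\lambda G_{ii}|\le k.$$
Here $\mathbb Eu_i^4\le r^2/m^2$.

Let $y$ be the restriction of $G'u'$ to the group opposite to $i$, and take $\Sigma,\vartheta$ for that group. Inequality (A.3) holds for the reduced graph, on either side, with adjusted constants. Therefore
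$$y^*(\Sigma+\tau^2)y\lesssim|(H'^2+\tau^2)^{1/2}G'u'|^2\lesssim k^2|u'|^2.$$

Write $\sqrt m\,h=\vartheta(X_i)+\xi$. Conditionally on the positions and the reduced graph, $\xi$ has independent centered entries bounded by $m^{-1/2}$. The vector $y$ is independent of $X_i$. Thus $|\vartheta(X_i)^\top y|^2$ has conditional mean $O(k^2|u'|^2)$, and by (A.4) its size is $O(Nk^2|u'|^2)$. The conditional fourth moment of $|\xi^\top y|$ is $O(|y|^4/m^2)=O(k^4|u'|^4)$.

We have $\mathbb E|u|^4\lesssim r^4+r^2/m$, and $|Z-Z'|\le2k$ on the exceptional events. Combining these bounds,
$$\mathbb E|Z-Z'|^2\lesssim\frac{k^6}{m^2}\big(r^2+N(r^4+r^2/m)\big)+k^2n^{-10}.$$
Apply the Efron–Stein inequality, grouping each edge's independent randomness with its endpoint in $B'$. Summing over the $2m$ vertices yields
$$\operatorname{Var}\hat\Delta=\tilde O\big((r^2+\varepsilon_0^2)/n+r^4\varepsilon_0^2\big).$$
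Since $r\le2a$, Chebyshev's inequality proves (S1).

**Step 4: The denoiser.** We use the thresholding inequality of Xu (2018, Lemma 1). If $\|A-\Theta\|_{\rm op}\le\rho/2$ and $\hat\Theta$ retains the singular values of $A$ above $\rho$, then for every matrix $\Theta'$,
$$\|\hat\Theta-\Theta\|_F^2\lesssim\rho^2\operatorname{rank}\Theta'+\|\Theta-\Theta'\|_F^2.$$
On the block between two groups, $\rho=C\sqrt m$ is valid with probability at least $1-e^{-m}$. Truncating $p$ at degree $R_0$ gives $\Theta'$ of rank at most $N$. The normalized risk is $O(N/m+\varepsilon_0^2)$, which proves (S2).

**Step 5: Unrestricted subroutines.** Take a $1/n$-net of the polynomials of degree at most $\sqrt n$ and norm at most one, and clip its members to $[0,1]$. On $O(m)$ vertices, perform least squares over matrices $(q(Y_i,Y_j))$, with $q$ in this family and the $Y_i$ in an $n^{-C}$-net of the sphere.

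This finite class has log-cardinality $O(mL)$. Its normalized approximation error has expectation $O(1/n)$. The finite-class least-squares bound, which follows from Hoeffding's inequality and a union bound, gives normalized risk $O(L/m)$. This proves (S2).

For (S1), apply the estimator to $B\cup\{z\}$ after a random relabelling. By exchangeability, the row of $z$ has mean squared error $O(L/m)$. By rotation invariance, this remains true conditionally on any position of $z$. Do the same for $z'$, and return the mean squared difference of the two estimated rows. Since $|v|^2$ has mean $r^2$ and variance at most $r^2/m$, (3.1) holds with $\Delta=r^2$. ∎

### A.3 Proof of Proposition 3.6

Put $\varepsilon=L^{C_*}\varepsilon_0$ and $R=\lceil\varepsilon^{-1/s}\rceil$, with $C_*$ a large constant. Until the final line, the powers hidden in $\tilde O$ do not depend on $C_*$.

Every distance estimate below is a median over $CL$ disjoint auxiliary sets. Hence (3.1) holds simultaneously for all pairs used, with probability $1-O(n^{-3})$. The final estimate is clipped to $[0,1]$, so such failures are negligible. Reserve three groups $V_1,V_2,V_3$ of *target* vertices.

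**Step 1: Estimating the signal size.** In a separate pilot sample, let $\hat a^2$ be the largest of zero and the distance estimates for $m$ disjoint pairs. Each pair has $r^2\ge a^2$ with probability at least $1/3$, and always $r^2\le4a^2$. Each estimate of $r^2$ has error at most $a^2/10+\tilde O(\varepsilon_0^2)$.

If $\hat a\le\varepsilon$, then $a\lesssim\varepsilon$. In that case we return the edge density, with risk $O(\varepsilon^2)$. Otherwise $a\asymp\hat a>\varepsilon$. Condition on the pilot, and set
$$\delta=\varepsilon\hat a^{1/s-1}/L,\qquad\text{so that}\qquad\varepsilon_0\le\delta\lesssim\frac1{RL}.$$

**Step 2: A kernel with a known leading eigenspace.** For $t\in\{\hat a/L^3,\hat a/L\}$, let $\kappa\propto e^{-\Delta/t^2}$ have integral one. For large $C_*$, we have $|\Delta-r^2|\le t^2$. Lemma A.1(4) then gives
$$\kappa\le\Lambda e^{-r^2/t^2}\le\Lambda e^{-cL^2\bar\theta^2},\qquad\Lambda=\tilde O(a^{-D/s}).$$
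Thus $\kappa$ puts mass $n^{-\omega(1)}$ on $\{\bar\theta>L^{-1/4}\}$. Its second moment $\mu=\mathbb E_\kappa\bar\theta^2$ satisfies $\Lambda^{-2/D}\lesssim\mu=o(1)$.

Since $\kappa_\ell=\mathbb E_\kappa P_\ell(\cos\theta)$, Lemma A.1(3) yields
$$1-|\kappa_\ell|\ge(c_{\min(\ell,3)}-o(1))\mu,\qquad1-\kappa_2\sim c_2\mu.\tag{A.5}$$
In particular, $\Gamma\asymp1/\mu\lesssim\Lambda^{2/D}$. Let $a_o$ be the norm of the odd part of $p$. There are two cases.

*Case A: $a_o\ge\hat a/L^2$.* Take $t=\hat a/L^3$. For $\theta\ge\pi/2$ and odd $\ell$, Lemma A.1(2) gives $P_\ell(\cos\theta)\le1/2$. Hence $r(\theta)\ge a_o\ge Lt$, and that hemisphere has mass at most $\Lambda e^{-L^2}$. It follows that $1-\kappa_1\sim c_1\mu$. Since $c_2/c_1>2$, the value $\Gamma_1$ is at least $1.9$ times every other $\Gamma_\ell$.

*Case B: $a_o<\hat a/L^2$.* Take $t=\hat a/L$. The triangle inequality gives
$$|r(\theta)-r(\pi-\theta)|\le r(\pi)=2a_o\le2t/L.$$
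Hence $\kappa(\theta)\asymp\kappa(\pi-\theta)$ whenever either distance is at most $Lt$. The remaining angles have mass at most $\Lambda e^{-L^2}$. Both hemispheres therefore have mass bounded below, so $|\kappa_1|\le1-c$. Since $c_3/c_2>3/2$, (A.5) shows that $\Gamma_2$ is at least $1.4$ times every other $\Gamma_\ell$.

**Step 3: Estimating squared inner products.** One *run* takes two fresh groups and fresh auxiliary sets, and uses the weights $w=e^{-\hat\Delta/t^2}$. After rescaling the weights, Lemma A.2 applies with
$$\eta=\tilde O\big(a^{-1}n^{-1/2}+\varepsilon_0+a^{-D/(2s)}n^{-1/2}\big).$$

Indeed, $\gamma\ge D+2$ gives $\Gamma\Lambda=\tilde O(a^{-(D+2)/s})\le m/L$ for large $C_*$. Moreover, for $\varepsilon_0\le a\le1$,
$$a^{1-1/s}\eta=\tilde O\big(a^{-1/s}n^{-1/2}+\varepsilon_0+a^{1-(D+2)/(2s)}n^{-1/2}\big)=\tilde O(\varepsilon_0).$$
For the first term we used $\gamma\ge2s+2$. For the last, it suffices to check $a=1$ and $a=\varepsilon_0$, using $\gamma\ge2s$ and $\gamma\ge D+2$. Thus $\eta\le\delta/L^2$ for large $C_*$.

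The run first tries $t=\hat a/L^3$. If $\nu_{d+1}\ge1.4\,\nu_d$, it uses $\psi_1$. Otherwise it takes $t=\hat a/L$ and uses $\psi_2$.

Because $d_\ell>d$ for $\ell\ge2$, Lemma A.2(1) shows that passing the test implies the gap hypothesis for $\ell=1$. Failing the test excludes Case A, so Case B supplies that hypothesis for $\ell=2$. For target vertices $i,j$, the run estimates $G_{ij}=\langle X_i,X_j\rangle^2$ by
$$\langle\psi_1(i),\psi_1(j)\rangle^2\qquad\text{or}\qquad\frac{1+D\langle\psi_2(i),\psi_2(j)\rangle}d,$$
respectively.

The conditional law of this output depends on $X_i,X_j$ only through their angle. We may therefore analyze a uniformly rotated copy of the pair, whose two points are each uniform. Lemma A.2(2) and Markov's inequality give error $O(\eta)$ with probability at least $0.9$, for *every* pair of positions. Taking medians over $CL$ independent runs gives, with probability $1-O(n^{-3})$,
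$$\max_{i,j}|\hat G_{ij}-G_{ij}|\lesssim\eta,\qquad\hat G_{ii}:=1.$$

**Step 4: Recovering positions up to sign.** Find $d(d+1)/2$ reference targets whose block of $\hat G$ has all entries at least $0.9$ and smallest eigenvalue at least a small constant. The matrices $xx^\top$, for $x$ in any cap, span the symmetric matrices. A random tuple therefore qualifies with probability bounded below, so checking disjoint tuples succeeds except with negligible probability.

The references can be signed so that all their inner products are positive. Entrywise square roots then give their Gram matrix within $O(\eta)$. Their outer products form a well-conditioned basis, so the vectors also span $\mathbb R^d$ with bounded condition number. A rank-$d$ factorization recovers them as vectors $Y_k$, within $O(\eta)$ of a common orthogonal image.

For each target $i$, solve $Y_k^\top M_iY_k=\hat G_{ik}$ for a symmetric matrix $M_i$, with $k$ ranging over the references. Let $\hat X_i$ be its leading unit eigenvector. For one orthogonal matrix $O$, every $\hat X_i$ is within angle $O(\eta)\le\delta/L$ of $\pm OX_i$.

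**Step 5: Reading the link from triangles.** Put $f(\theta)=p(\cos\theta)$. Since $s\ge1$, we may take $f$ locally absolutely continuous on $(0,\pi)$. With $c_0$ a small constant, consider the intervals
$$I_k=[\theta_k-\delta,\theta_k+\delta],\qquad\theta_k=2k\delta\in[c_0/R,\ \pi/2-4\delta].$$
Select a triple in $V_1\times V_2\times V_3$ for $I_k$ if, for some choice of signs, all three angles between its vectors $\pm\hat X_i$ lie in $I_k$.

The true angles of a selected triple are within $2\delta$ of $(\theta_k,\theta_k,\theta_k)$ or of a permutation of $(\theta_k,\pi-\theta_k,\pi-\theta_k)$. Call the second type *obtuse*. At these exact angles, the three edge probabilities satisfy
$$\max+\min-\operatorname{median}=f(\theta_k)\quad\text{for both types},$$
$$\operatorname{median}=f(\pi-\theta_k)\quad\text{for the obtuse type}.$$

Apply the denoiser separately to the three pairs of target groups, and compute both statistics from $\hat\Theta$ for each selected triple. Their medians over the selected triples, clipped to $[0,1]$, define $\tilde f$ on $I_k$ and $\pi-I_k$. Use zero if no triple is selected. Let $\Omega$ be the union of these intervals.

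*Counting triples.* The three angles $\alpha_1,\alpha_2,\alpha_3$ between independent uniform points have density proportional to
$$\Big(\sin h\prod_j\sin(h-\alpha_j)\Big)^{(d-4)/2}\prod_j\sin\alpha_j,\qquad h=\tfrac12\sum_j\alpha_j.$$
Since $\delta=o(\theta_k)$, this density is constant up to a factor $1+o(1)$ on $[\theta_k-2\delta,\theta_k+2\delta]^3$. Its order there is $\theta_k^{2D-3}$. Put
$$b_k=\theta_k^{D-1}\delta,\qquad q_k=\theta_k^{2D-3}\delta^3.$$

The selected set lies between the two sets defined from the true positions, with $I_k$ shrunk or enlarged by $2\delta/L$ at each end. Their probabilities are of order $q_k$ and have ratio $1+o(1)$. Each consists of four equally likely sign classes, three of which are obtuse.

Two triples sharing one vertex have independent indicators, by invariance. Given two vertices, the third completes a triple with probability $O(q_k/b_k)$. By Chebyshev's inequality, there are $\gtrsim m^3q_k$ selected triples and at least two thirds are obtuse, except with probability
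$$O\big((m^3q_k)^{-1}+(m^2b_k)^{-1}\big).$$
The two intervals have measure $O(b_k)$. Summing over $k$, these failures contribute at most
$$O\Big(\frac{R^{D-2}}{m^3\delta^3}+\frac1{m^2\delta}\Big)=\tilde O(\varepsilon_0^2)$$
to the risk, because $3\gamma\ge5s+D$.

*Bounding the error.* Let $o_k$ be the larger oscillation of $f$ on the intervals of radius $2\delta$ about $\theta_k$ and $\pi-\theta_k$. Both statistics are Lipschitz in the three edge values. When the counts are as above, Markov's inequality bounds the squared error of each median by a constant times $o_k^2$ plus the average squared denoising error over edges of selected triples.

Cauchy–Schwarz and Lemma A.1(4) give
$$\sum_kb_ko_k^2\lesssim\delta^2\int_0^\pi f'(\theta)^2\sin^{D-1}\theta\,d\theta\lesssim\delta^2a^{2-2/s}\lesssim\varepsilon^2.$$

For the denoising term, bound the sum over selected triples by the sum over the enlarged true set. The errors on $V_1\times V_2$ are independent of the positions in $V_3$. Their total expected contribution is therefore at most a constant times
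$$\sum_kb_k\,\frac{mq_k/b_k}{m^3q_k}\;\mathbb E\sum_{(i,j):\,|\bar\theta_{ij}-\theta_k|\le2\delta}(\hat\Theta_{ij}-\Theta_{ij})^2\lesssim\frac{\mathbb E\|\hat\Theta-\Theta\|_F^2}{m^2},$$
where $\theta_{ij}$ is the true angle. The other two blocks are identical. Altogether, $\mathbb E\|(\tilde f-f)\mathbf 1_\Omega\|^2\lesssim\varepsilon^2$.

**Step 6: Filling the omitted angles.** The complement of $\Omega$ lies in $\{\bar\theta\le2c_0/R\}\cup\{|\theta-\pi/2|\le6\delta\}$. Let $q$ be a polynomial of degree at most $R$.

Since $\|q\|_\infty^2\lesssim R^D\|q\|^2$, the polar set carries a fraction $O(c_0^D)$ of its squared norm. Cauchy–Schwarz on the Fourier coefficients of $q(\cos\theta)\sin^D\theta$ gives $q^2\lesssim R\|q\|^2$ near the equator. The equatorial set therefore carries a fraction $O(R\delta)=o(1)$. For small $c_0$, it follows that
$$\|q\|^2\le2\|q\mathbf 1_\Omega\|^2.$$

Let $\hat p$ be the least-squares fit to $\tilde f$ on $\Omega$ by a polynomial of degree at most $R$ in $\cos\theta$. Comparing it with the degree-$R$ truncation of $p$ gives
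$$\|\hat p-p\|\lesssim\|(\tilde f-f)\mathbf 1_\Omega\|+R^{-s}.$$
After clipping, $\mathbb E\|\hat p-p\|^2\lesssim\varepsilon^2=\tilde O(\varepsilon_0^2)$. Every step takes polynomial time. ∎

## B Appendix: lower bound proofs

**Proof of Lemma 4.1.** Set
$$R=n^{1/\max(2s+D,\,2D)},\qquad\beta=n^{-\zeta-1/2}R^D,$$
and let $\nu\asymp R^{-D}$ be the measure of a cap of radius $1/R$.

Let $M$ count the isomorphism classes of graphs without isolated vertices whose number of edges is odd and at most $J$. Fix nonzero smooth functions $\chi_0,\dots,\chi_M$, bounded by one, with disjoint supports in $(1/2,1)$. For a unit vector $c\in\mathbb R^{M+1}$, define
$$g_c(\cos\theta)=\beta\sum_jc_j\chi_j(R\theta).$$
The $M$ densities $t(F)$ form a continuous odd map from the sphere of such $c$ to $\mathbb R^M$. By the Borsuk–Ulam theorem, this map has a zero. The corresponding $g$ satisfies (D2).

Uniformly in $c$, we have $\|g\|^2\asymp\beta^2R^{-D}=n^{-\omega-2\zeta}$. The $j$th power of the spherical Laplacian applied to $g$ has norm $O(R^{2j}\|g\|)$. Interpolation gives
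$$\sum_\ell\ell^{2s}e_\ell(g)\lesssim\beta^2R^{2s-D}\le n^{-2\zeta}.$$
Together with $|g|\le\beta\le n^{-\zeta}$, this proves (D1).

The product defining $t(F)$ vanishes unless every edge of a spanning forest has length at most $1/R$. That event has probability $\nu^{\operatorname{rk}F}$. The remaining claims in (D3) follow from the choice of $\beta$. ∎

**Proof of Lemma 4.2.** Put $k=\lfloor n^{\zeta/4}\rfloor$ and $Y_e=2A_e-1$. Write $Y^F=\prod_{e\in F}Y_e$ and
$$t_\pm(F)=\mathbb E_\pm Y^F=(\pm1)^{|F|}t(F).$$
Define numbers $\rho_F$ recursively, starting from $\rho_\emptyset=1$, by
$$t_+(F)=\sum_{H\subseteq F}\rho_H\,t_-(F\setminus H).\tag{B.1}$$

**Step 1: A dual certificate.** Under $p_-$, the conditional mean of $Y_{ij}$ is $w_{ij}=-g(X_i,X_j)$, and $|w_{ij}|\le1/2$. Define
$$u=\sum_{|H|\le k}\rho_H\prod_{e\in H}\frac{Y_e-w_e}{1-w_e^2}.$$
Conditional independence of the edges and (B.1) give $\mathbb E_-[uY^F]=t_+(F)$ for $|F|\le k$. The summands of $u$ are conditionally orthogonal. By Cauchy–Schwarz, every $f$ of degree at most $k$ satisfies
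$$|\mathbb E_+f-\mathbb E_-f|^2\le\operatorname{Var}_-f\sum_{1\le|H|\le k}(4/3)^{|H|}\rho_H^2.\tag{B.2}$$

**Step 2: Bounding the coefficients.** Both $t_+$ and $t_-$ factor over connected components. By uniqueness in (B.1), so does $\rho$. By (D2), $\rho_H=0$ for $1\le|H|\le J$.

Rank is subadditive under unions, and $\nu\le1$. Thus (D3) and induction give
$$|\rho_H|\le(2j)^j\beta^j\nu^{\operatorname{rk}H},\qquad j=|H|.$$
The induction uses
$$1+\sum_{i<j}\binom ji(2i)^i\le1+(2j-1)^j\le(2j)^j.$$

**Step 3: Summation.** There are at most $n^v(2k)^{2j}$ connected graphs with $v$ vertices and $j\le k$ edges, and they have $v\le j+1$. Their contribution $\Xi$ to the sum in (B.2) satisfies
$$\begin{aligned}\Xi&\le n\sum_{j=J+1}^k\ \sum_{v\le j+1}(Ck^4)^j(n\beta^2\nu^2)^{v-1}(\beta^2)^{j-v+1}\\&\le2nk\sum_{j>J}(C'n^{-\zeta})^j=o(1),\end{aligned}$$
because $\zeta J\ge3$. By factorization over components, the full sum in (B.2) is at most $e^\Xi-1=o(1)$. ∎
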